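# A second scaling law in the gradient descent training of wide ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Velikanov and Yarotsky derived power laws for the expected loss of a wide network; for the indicator of a region in $\mathbb R^d$, their law is $L(t)\sim Ct^{-1/(d+1)}$. We ask what happens to the training loss when the data set is finite and this law runs out. We study infinitely wide ReLU networks of any fixed depth in the NTK regime, trained by gradient flow on the quadratic loss. The data are $M$ independent points with a continuous positive density on a convex body of fixed dimension $d\ge2$.

We prove that a population power law with exponent below 1 persists, in expectation, for $t=o(M^{1+1/d})$. A polylogarithmic factor later, a second power law takes over. For the indicator of a smooth region it is $L_M(t)\sim C'M^{d+2}t^{-(d+1)}$, with the reciprocal exponent, and it holds in probability while $t=o(M^{1+2/(d+1)})$. For Gaussian targets with a covariance singularity of degree $0<\beta<2$, and for Gaussian label noise ($\beta=0$), the exponent is $d+\beta$. These laws have explicit coefficients. For targets generated by a random network, we determine the expected loss up to logarithmic factors and find the exponent $d+2$.

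## 1 Introduction

Power laws are among the few quantitative predictions offered by the theory of neural network training. They are usually derived for the expected loss, whereas the curve recorded during training is the loss on a finite data set. The two curves agree at first. Eventually the network starts to resolve individual data points, and the continuous description no longer applies.

The first stage was analyzed by Velikanov and Yarotsky (2021), cited below as VY. For ReLU networks they obtained
$$L(t)\sim Ct^{-\beta/(d+1)},\tag{1}$$
where $\beta$ describes the singularity of the target. They expressed $C$ through the singularity $\theta_x$ of the neural tangent kernel (NTK) on its diagonal. Their theory assumes infinitely many data points, while their experiments use $M=10^4$. We ask whether the same singularities also determine the loss after the data run out.

One might expect only exponential decay at that stage, since the $M$-th eigenvalue of the evolution operator has order $M^{-1-1/d}$ and an $M\times M$ matrix has no further eigenvalues. Instead, a new power law appears. In the setting of Section 3, for $M^{1+1/d}\log^pM\le t\le M^2$ and the targets with $\beta<2$ listed below, the training loss satisfies
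$$\mathbb EL_M(t)\sim C_*\,M\Big(\frac M{2t}\Big)^{d+\beta}.\tag{2}$$

| Initial error | $\beta$ | Exponent in (1) | Second exponent |
|---|---|---|---|
| Gaussian label noise | $0$ | — | $d$ |
| Jump across a smooth surface | $1$ | $1/(d+1)$ | $d+1$ |
| Rough Gaussian process | in $(0,2)$ | $\beta/(d+1)$ | $d+\beta$ |
| Output of a random network | $3$ | $3/(d+1)$ | $d+2$, up to logarithms |

The dimension thus has opposite effects in the two stages: it flattens the first power law and steepens the second.

We do not describe the polylogarithmic window between the two laws, and we do not find the coefficient in the last row. We also do not treat finite width, other activations, or unbounded data.

## 2 Related work

Learning curves on finite data have been computed for Gaussian feature models (Bordelon et al., 2024) and for kernels in growing dimension (Ghosh et al., 2021). With independent sub-Gaussian features and a power-law spectrum, the smallest empirical eigenvalue is at least a constant times the $M$-th population eigenvalue (Cheng et al., 2024). Such models leave no room for (2). Cheng et al. also caution that actual kernels can behave differently.

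It is known that nearby points produce small eigenvalues. Karhadkar et al. (2024) bound the smallest NTK eigenvalue in terms of the minimal separation. The closest work to ours is by Marreddy and Liu (2026), who show that a close pair produces a small eigenvalue together with a small label projection, and use such alignments to improve convergence bounds. Close pairs also appear in the physics of Euclidean random matrices (Amir et al., 2010). To our knowledge, no earlier work gives the exponent or the coefficient in (2).

Several of our tools are standard. The Sobolev character of the ReLU NTK on the sphere is known (Chen and Xu, 2021); we prove the version that we need in $\mathbb R^d$. We use bumps at the nearest-neighbor scale as in Rakhlin and Zhai (2019), polynomial norming sets as in Narcowich et al. (2005), and the leave-one-out identity of Craven and Wahba (1979).

Matrix concentration compares empirical and population operators when $M$ exceeds the effective dimension by a logarithmic factor (Bach, 2017). Theorem 1 avoids that factor by a martingale argument in the spirit of Abbasi-Yadkori et al. (2011).

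## 3 Asymptotic evolution of the training loss

Throughout, $d\ge2$ is fixed, $D\subset\mathbb R^d$ is a compact convex set with nonempty interior, and $\mu$ is a continuous positive probability density on $D$. The points $x_1,\dots,x_M$ are independent with density $\mu$. The kernel $\Theta$ is the ReLU NTK of Section 4.1, and $K=(\Theta(x_i,x_j))$.

Let $g$ be the initial network output minus the target. Unlike VY, we do not include a factor $\mu^{1/2}$ in $g$. This function may be random, but is independent of the sample. Put $\mathbf g=(g_i)$, where $g_i=g(x_i)$, plus label noise if present. Gradient flow gives
$$u=e^{-tK/M}\mathbf g,\qquad L_M(t)=\frac{|u|^2}{2M}.$$
The population loss is $L(t)=\frac12\|e^{-t\mathcal A}g\|_\mu^2$, where $\mathcal A$ is the integral operator with kernel $\Theta$ on $L^2(\mu)$.

We use the scales
$$h=M^{-1/d},\qquad r=M/t,\qquad \eta=r/h.$$
Here $h$ is the typical spacing of the data, and $\eta=1$ corresponds to $t=M^{1+1/d}$.

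The following heuristic explains (2). For two close points $x,y$, the difference of their coordinate vectors has Rayleigh quotient
$$\lambda(x,y)=\tfrac12\Theta(x,x)+\tfrac12\Theta(y,y)-\Theta(x,y)\asymp|x-y|.$$
If each close pair relaxed on its own, the loss would be
$$L_M^{\rm pair}(t)=\frac1{4M}\sum_{i<j}(g_i-g_j)^2e^{-2\lambda(x_i,x_j)/r}.\tag{3}$$
About $M^2r^d$ pairs lie within distance $r$, and their mean squared label difference has order $r^\beta$. This gives (2).

Two things make this picture hard to justify. First, the pair vectors are not approximate eigenvectors in the Euclidean norm: their images under $K$ typically have entries of order $r$ at all $M$ points. Second, the claimed loss is only a fraction $\eta^{d+\beta}$ of the loss at the crossover, so even a small leakage from other modes could dominate it. The picture in fact fails for the smoother targets of Section 6.1.

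Section 4 describes the kernels and targets. Section 5 states the main results, and Section 6 gives extensions. All proofs are in the supplementary material (SM).

## 4 Background

### 4.1 Infinitely wide networks

Fix a depth $J\ge2$ and $\sigma_w,\sigma_b>0$. The covariance and the NTK (Jacot et al., 2018) start from $\Sigma^{(1)}=\Theta^{(1)}=\sigma_w^2\,x\cdot y+\sigma_b^2$ and obey
$$\begin{aligned}\Sigma^{(l+1)}&=\tfrac{\sigma_w^2}{2\pi}N_l\big(\sin\varphi_l+(\pi-\varphi_l)\cos\varphi_l\big)+\sigma_b^2,\\ \Theta^{(l+1)}&=\Sigma^{(l+1)}+\tfrac{\sigma_w^2}{2\pi}(\pi-\varphi_l)\Theta^{(l)}.\end{aligned}$$
Here $N_l^2=\Sigma^{(l)}(x,x)\Sigma^{(l)}(y,y)$ and $\cos\varphi_l=\Sigma^{(l)}(x,y)/N_l$. We set $\Theta=\Theta^{(J)}$ and $\Sigma=\Sigma^{(J)}$. Omitting the last bias, as VY do, changes nothing below.

### 4.2 Singularities of the kernel and of the target

We say that $g$ has *regularity* $\beta\ge0$ if $\mathbb Eg(x)^2$ is locally bounded and, for a smooth compactly supported cutoff $\chi$ equal to 1 near $D$,
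$$\mathbb E\int_{|k|>R}|\widehat{\chi g}(k)|^2dk\le CR^{-\beta}\qquad(R\ge1).\tag{4}$$
When $\beta=0$, we also allow i.i.d. centered Gaussian label noise. Let $s=(d+1)/2$, and let $\|\cdot\|_\sigma$ denote the norm of $H^\sigma(\mathbb R^d)$.

**Proposition 1.**

(i) *The function $\Theta(x,x+\rho\omega)$ is smooth in $(x,\rho,\omega)\in\mathbb R^d\times[0,\infty)\times S^{d-1}$. Moreover, $\lambda(x,x+v)=|\theta_x(v)|+O(|v|^2)$, where*
$$|\theta_x(v)|=\frac{\sigma_w^2}{2\pi}\sum_{l=1}^{J-1}\Big(\frac{\sigma_w^2}2\Big)^{J-1-l}\Theta^{(l)}(x,x)\,\frac{\sqrt{(|x|^2+\varkappa_l)|v|^2-(x\cdot v)^2}}{|x|^2+\varkappa_l}\tag{5}$$
*and $\varkappa_l=\sigma_b^2\sigma_w^{-2}\sum_{j=0}^{l-1}(2/\sigma_w^2)^j$.*

(ii) *Finite measures $\nu$ on $D$, real or complex, satisfy $\langle\nu,\Theta\nu\rangle\ge c\|\nu\|_{-s}^2$ and $\langle\nu,\Sigma\nu\rangle\ge c\|\nu\|_{-s-1}^2$.*

(iii) *A Gaussian process with covariance $\Sigma$ and smooth mean has regularity 3.*

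## 5 Asymptotic analysis of finite data sets

### 5.1 The range of the population law

**Theorem 1.** *Suppose that there is no label noise and $\mathbb E\|g\|_\mu^2<\infty$.*

(a) *If $\mathbb EL(t)\sim Ct^{-\xi}$ with $0<\xi<1$, then $\mathbb EL_M(t)\sim Ct^{-\xi}$ whenever $t\to\infty$ and $t=o(M^{1+1/d})$.*

(b) *If $g$ has regularity $\beta\in(0,d+1)$, then $\mathbb EL_M(t)=o(t^{-\beta/(d+1)})$ whenever $t/M^{1+1/d}\to\infty$.*

Part (a) takes the population law as an input. We do not reprove (1), and none of our other results uses it.

### 5.2 The loss function after the crossover

We work in the window
$$M^{1+1/d}\log^pM\le t\le M^2,\tag{6}$$
where $p$ is a sufficiently large constant depending on $d$ and $\beta$. All limits are taken as $M\to\infty$.

**Theorem 2.** *If the initial error has regularity $\beta\in[0,2)$, then, uniformly in (6),*
$$\mathbb E\big|L_M(t)-L_M^{\rm pair}(t)\big|=o\big(M(M/t)^{d+\beta}\big).$$

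We evaluate (3) in three scenarios.

**Scenario 1: a discontinuous function.** Let $g=g_0\mathbf 1_\Omega$, where $\Omega$ has a smooth boundary and its closure lies in the interior of $D$. The function $g_0$ is smooth and not identically zero on $\partial\Omega$. Put $\beta=1$ and, with $\mathbf n$ the unit normal,
$$C_*=\frac{d!}8\int_{\partial\Omega}g_0(x)^2\mu(x)^2\int_{S^{d-1}}\frac{|\omega\cdot\mathbf n|}{|\theta_x(\omega)|^{d+1}}\,d\omega\,dS.\tag{7}$$

**Scenario 2: a rough Gaussian process.** Let $g$ be centered Gaussian, with a continuous covariance that is smooth off the diagonal. Suppose that, locally uniformly in $x$,
$$\mathbb E(g(x+v)-g(x))^2=2|\zeta_x(v)|+o(|v|^\beta).$$
Here $0<\beta<2$, and $\zeta$ is jointly continuous, homogeneous of degree $\beta$ in $v$, and nonzero for $v\ne0$. Put
$$C_*=\frac{\Gamma(d+\beta)}4\int_D\mu(x)^2\int_{S^{d-1}}\frac{|\zeta_x(\omega)|}{|\theta_x(\omega)|^{d+\beta}}\,d\omega\,dx.\tag{8}$$

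**Scenario 3: label noise.** Let the $g_i$ be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Define $C_*$ by (8) with $\beta=0$ and $|\zeta_x|=\sigma^2$.

**Theorem 3.** *In each scenario, uniformly in (6),*
$$\mathbb EL_M(t)\sim C_*M(M/2t)^{d+\beta}.$$
*The same asymptotic holds for $L_M(t)$ in probability if, in addition, $t=o(M^{1+2/(d+1)})$ in Scenario 1, or $t=o(M^{1+2/d})$ in Scenarios 2 and 3. These conclusions are unchanged if a function of regularity greater than $\beta$, such as the random initial output of the network, is added to $g$.*

At $t=M^{1+1/d}$, the right sides of (1) and (2) both have order $M^{-\beta/d}$. Their coefficients use the data and the kernel differently. For a jump, the coefficient of VY involves $\mu^{d/(d+1)}$ and the Fourier transform of $\theta_x$. Formula (7) involves $\mu^2$ and $\theta_x$ itself.

## 6 Extensions

### 6.1 Targets generated by a network

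Let $g$ be Gaussian with a smooth mean and with covariance a positive multiple of $\Sigma$. This covers a target drawn from the network's Gaussian process, and also any smooth target learned from random initialization.

**Theorem 4.** *For such $g$, uniformly in (6),*
$$c\,M^{1-1/d}(M/t)^{d+2}\le\mathbb EL_M(t)\le M^{1-1/d}(M/t)^{d+2}\log^CM.$$

Formula (3) would give the order $M(M/t)^{d+2}$, which is too large by a factor $M^{1/d}$, up to logarithms. Informally, the surrounding points have already taught the network most of the local gradient of $g$. A close pair retains only the error in that gradient.

### 6.2 The bottom of the spectrum

**Corollary 1.** *Let $n\to\infty$ with $n\le M/\log^{p'}M$, where $p'$ is a sufficiently large constant. The $n$-th smallest eigenvalue of $K/M$ is asymptotic in probability to*
$$\Big(\frac nV\Big)^{1/d}M^{-1-2/d},\qquad V=\frac12\int_D\mu(x)^2\operatorname{vol}\{v:|\theta_x(v)|\le1\}\,dx.$$

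### 6.3 The end of the second law

For classification, the upper limit of the concentration range in Theorem 3 is sharp. At that time only a bounded number of oppositely labeled pairs matter.

**Corollary 2.** *Let $g=\mathbf 1_\Omega$ in Scenario 1 and fix $\tau>0$. Then*
$$M\,L_M\big(\tau M^{1+2/(d+1)}\big)\ \Longrightarrow\ \frac14\sum_ke^{-2\tau S_k},$$
*where $(S_k)$ is a Poisson process on $(0,\infty)$ whose mean count in $(0,S]$ is $4C_*S^{d+1}/(d+1)!$.*

# Supplementary material

Constants $c,C$ do not depend on $M$ or $t$. We write $A\lessapprox B$ for $A\le CB\log^CM$, with constants that also do not depend on $p$. The notation $\mathbb E[X;\mathcal S]$ means $\mathbb E[X\mathbf 1_{\mathcal S}]$.

For a set of points, $\delta_i$ is the distance from $x_i$ to the nearest other point, capped at 1. We identify a vector $a$ with the measure having mass $a_i$ at $x_i$, so that $\Theta a=\sum_ia_i\Theta(\cdot,x_i)$.

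## A Properties of the kernels and targets

### A.1 Proof of Proposition 1

Let $z,z'$ be preactivations with covariance $\Sigma^{(l)}$. Then $\Sigma^{(l+1)}=\sigma_w^2\mathbb Ez_+z'_++\sigma_b^2$ and $(\pi-\varphi_l)/2\pi=\mathbb P(z>0,z'>0)$. Split $z_+$ and $\mathbf 1_{z>0}$ into their even and odd parts, which are uncorrelated. Together with the Schur product theorem, this gives
$$\Sigma^{(l+1)}\succeq\tfrac{\sigma_w^2}4\Sigma^{(l)},\qquad\Theta^{(l+1)}\succeq\tfrac{\sigma_w^2}4\Theta^{(l)},\qquad\Theta^{(2)}\succeq\tfrac{\sigma_w^2\sigma_b^2}{2\pi}(\pi-\varphi_1).\tag{A.1}$$

**(i)** Call a function of $x$ and $y=x+\rho\omega$ *polar-smooth* if it is smooth in $(x,\rho,\omega)$, including at $\rho=0$. We show by induction that
$$\Sigma^{(l)}=A_l(x\cdot y+\varkappa_l)+\rho^3\times(\text{polar-smooth}),\qquad A_l=\sigma_w^2(\sigma_w^2/2)^{l-1}.\tag{A.2}$$
Given (A.2), the Gram determinant at $x,y$ is
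$$N_l^2\sin^2\varphi_l=A_l^2\rho^2\big(|x|^2+\varkappa_l-(x\cdot\omega)^2\big)+\rho^3\times(\text{polar-smooth}).$$
It is positive for $\rho>0$, because $\Sigma^{(l)}\succeq c\Sigma^{(1)}$. Hence $\varphi_l/\rho$ is polar-smooth, and the leading term of $\varphi_l$ is the last fraction in (5). The identity
$$\Sigma^{(l+1)}=\tfrac{\sigma_w^2}2\Sigma^{(l)}+\sigma_b^2+\tfrac{\sigma_w^2}{2\pi}N_l(\sin\varphi_l-\varphi_l\cos\varphi_l)$$
completes the induction.

Thus every $\Theta^{(l)}$ is polar-smooth. The corresponding functions $\lambda^{(l)}$ satisfy $\lambda^{(1)}=O(\rho^2)$ and
$$\lambda^{(l+1)}=\tfrac{\sigma_w^2}2\lambda^{(l)}+\tfrac{\sigma_w^2}{2\pi}\Theta^{(l)}(x,x)\varphi_l+O(\rho^2).$$
This proves (5).

**(ii)** Let $D\subset B(0,R)$, and take $q=0$ for $\Theta$ and $q=1$ for $\Sigma$. The Gaussian density of the first-layer parameters is bounded below on compact sets. By (A.1), the relevant quadratic form is therefore at least
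$$c\int_{S^{d-1}}\int_{-R-1}^{R+1}|F_\omega(\tau)|^2d\tau\,d\omega,\qquad F_\omega(\tau)=\int(\omega\cdot x-\tau)_+^q\,\nu(dx).$$
Up to sign, the derivative $F_\omega^{(q+1)}$ is the projection $\nu_\omega$ of $\nu$, which is supported in $[-R,R]$. So the inner integral is at least $c\|\nu_\omega\|^2_{H^{-q-1}(\mathbb R)}$. Since $\widehat{\nu_\omega}(k)=\hat\nu(k\omega)$, we obtain the lower bound
$$c\int|\hat\nu(k)|^2(1+|k|^2)^{-q-1}|k|^{1-d}dk\ge c\|\nu\|^2_{-s-q}.$$

**(iii)** By (A.2), first and second differences of the process with step $v$ have mean squares $O(|v|^2)$ and $O(|v|^3)$, locally uniformly. Hence
$$\mathbb E\int\sin^4(k\cdot v/2)\,|\widehat{\chi g}(k)|^2dk\le C|v|^3.$$
Averaging over $|v|\le1/R$ gives (4). ∎

The same argument with first differences shows that Scenarios 1 and 2 have the stated regularities.

### A.2 Estimates for the kernel

From now on, replace $\Theta$ by $\chi(x)\Theta(x,y)\chi(y)$ and $g$ by $\chi g$. This changes nothing on $D$. Proposition 1(i) gives
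$$|\partial^\gamma\Theta(x,y)|\le C_\gamma|x-y|^{1-|\gamma|}\qquad(|\gamma|\ge1).\tag{A.3}$$
Let $P_h$ be the Fourier multiplier $\hat\psi(hk)$, where $\hat\psi\in C_c^\infty$ is real, even and equal to 1 near 0.

**Lemma 1.** *The following hold for any distinct points in $D$.*

(a) *The function $R_x=(1-P_h)\Theta(\cdot,x)$ satisfies*
$$|R_x(y)|+h|\nabla R_x(y)|\le Ch(1+|y-x|/h)^{-d-1}.$$

(b) *We have $\|\Theta a\|_s^2\le Ca^*Ka$. If $\Phi(x_i)=q_i$, then $|\langle q,a\rangle|^2\le C\|\Phi\|_s^2\,a^*Ka$ and $q^*K^{-1}q\le C\|\Phi\|_s^2$.*

(c) *We have $K\succeq c\operatorname{diag}(\delta_i)$. In particular, $\lambda(x,y)\asymp|x-y|$ on $D$.*

*Proof.* (a) Put $\rho=|y-x|$. For $\rho\le2h$, use Lipschitz continuity. Otherwise, subtract from $\Theta(\cdot,x)$ its Taylor polynomial of degree $d+1$ at $y$. By (A.3), the remainder at $y+v$ is at most $C|v|^{d+2}\rho^{-d-1}$ for all $v$. Since $P_h$ preserves polynomials and has a Schwartz kernel, the claim follows.

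(b) Apply the argument of (a) in $\mathbb R^{2d}$. The $j$-th Littlewood–Paley piece of $\Theta$ is bounded by $C2^{-j}(1+2^j|x-y|)^{-d-1}$. Its operator norm on $L^2$ is therefore at most $C2^{-2js}$, and its frequencies are at most $C2^j$. Summing over $j$ gives $\langle\phi,\Theta\phi\rangle\le C\|\phi\|_{-s}^2$ for test functions $\phi$. Cauchy–Schwarz for the form $\Theta$ then gives the first claim. The other two follow from Proposition 1(ii) by duality.

(c) Take a bump $\psi_0$ supported in $B(0,1/2)$ with $\psi_0(0)=1$, and set $\Phi=\sum_iq_i\psi_0((\cdot-x_i)/\delta_i)$. The supports are disjoint, so
$$\|\Phi\|_k^2\le C\sum_i|q_i|^2\delta_i^{d-2k}\qquad(k=0,\ d+1).$$
Interpolating this linear map gives $\|\Phi\|_s^2\le C\sum_i|q_i|^2/\delta_i$. Now use (b). ∎

### A.3 Splitting the target

Put $g^\flat=P_hg$ and $g_i^\sharp=g_i-g^\flat(x_i)$. Plancherel's theorem and dyadic summation of (4) give, for $\beta\le d+1$,
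$$\mathbb E\|g^\flat\|_s^2\lessapprox Mh^{\beta-1},\qquad\mathbb E|g_1^\sharp|^2\le Ch^\beta.\tag{A.4}$$
There is no logarithm when $\beta<d+1$.

Let $b=\min(\beta,2)$ and $\rho\le h$. Using $|e^{ik\cdot v}-1|\le\min(2,|k||v|)$ in the same way, we get
$$\mathbb E\big[|g_1^\sharp-g_2^\sharp|^2;\,|x_1-x_2|\le\rho\big]\le Ch^{\beta-b}\rho^{d+b}\qquad(\beta\ne2),\tag{A.5}$$
$$\mathbb E\big[|g^\flat(x_1)-g^\flat(x_2)|^2;\,|x_1-x_2|\le\rho\big]\le Ch^{\beta-2}\rho^{d+2}\qquad(\beta<2).\tag{A.6}$$
Label noise is included in $g^\sharp$ and satisfies these bounds with $\beta=0$.

## B Derivation of the range of the population law

**Proof of Theorem 1(a).** Condition on $g$. Fix $w>0$, and put $\kappa=w/t$ and $z=M\kappa$. Let $\mathcal H$ be the RKHS of $\Theta$, with $k_x=\Theta(\cdot,x)$. Define
$$\mathcal R(w)=\min_f\big\{\|g-f\|_\mu^2+\kappa\|f\|_{\mathcal H}^2\big\}=\kappa\langle g,(\mathcal A+\kappa)^{-1}g\rangle_\mu,$$
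and define $\mathcal R_M(w)$ in the same way with the empirical measure.

Let $f_*$ be the population minimizer and $e=g-f_*$. Then $\kappa f_*=\int e(x)k_x\,\mu(x)dx$. Put
$$S_n=\sum_{i\le n}\big(e(x_i)k_{x_i}-\kappa f_*\big),\qquad Q_n=\Big(z+\sum_{i\le n}k_{x_i}\otimes k_{x_i}\Big)^{-1}.$$
Completing the square around $f_*$ gives
$$\mathcal R(w)-\mathbb E\mathcal R_M(w)=M^{-1}\mathbb E\langle S_M,Q_MS_M\rangle.$$
The increments of $S_n$ are independent and centered, and $Q_n\preceq Q_{n-1}$. Therefore
$$0\le\mathcal R(w)-\mathbb E\mathcal R_M(w)\le\frac{\|e\|_\mu^2}M\sum_{n<M}\sup_{x\in D}\mathbb E\langle k_x,Q_nk_x\rangle.\tag{B.1}$$

We have
$$\langle k_x,Q_nk_x\rangle=\min_a\Big\{|a|^2+z^{-1}\Big\|k_x-\sum_{i\le n}a_ik_{x_i}\Big\|_{\mathcal H}^2\Big\}.$$
Choose $a$ uniform on the $m$ nearest neighbors of $x$, or $a=0$ if $n<m$. Recall that $\|k_x-k_y\|_{\mathcal H}^2=2\lambda(x,y)\le C|x-y|$.

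The ball reaching the $m$-th neighbor has expected $\mu$-measure $m/(n+1)$. By convexity of $D$ and Jensen's inequality, its expected radius is at most $C(m/(n+1))^{1/d}$. Thus the right side of (B.1) is at most
$$\big(1/m+Cm^{1/d}h/z\big)\mathcal R(w).$$
Since $h/z=t/(wM^{1+1/d})\to0$, we can let $m\to\infty$ slowly. This gives $\mathbb E\mathcal R_M(w)=(1+o(1))\mathcal R(w)$ uniformly in $g$. Now average over $g$.

The quantities $\mathcal R(w)$ and $\mathcal R_M(w)$ integrate $w/(w+x)$ against the spectral measures of $t\mathcal A$ and $tK/M$. By Stone–Weierstrass, the functions $(1+x)/(w+x)$, $w>0$, span a dense subspace of $C[0,\infty]$. Approximating $(1+x)e^{-2x}$ shows that
$$\mathbb EL_M(t)-\mathbb EL(t)=o(\mathbb E\mathcal R(1)).$$
Finally, $\mathbb E\mathcal R(1)=2\int_0^\infty\mathbb EL(\tau t/2)e^{-\tau}d\tau=O(t^{-\xi})$, because $\xi<1$. ∎

**Proof of Theorem 1(b).** Lemma 1 gives
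$$2ML_M\le r\,\mathbf g^TK^{-1}\mathbf g\le Cr\Big(\|g^\flat\|_s^2+\sum_i|g_i^\sharp|^2/\delta_i\Big).$$
Since $\mathbb P(\delta_i\le\rho\mid x_i)\le C(\rho/h)^d$ and $d\ge2$, we have $\mathbb E[\delta_i^{-1}\mid x_i]\le C/h$. By (A.4), $\mathbb EL_M\le Ch^\beta\eta$. On the other hand, $t^{-\beta/(d+1)}=h^\beta\eta^{\beta/(d+1)}$, and $\eta\to0$. ∎

## C Ridge regression near the data points

In this section $\beta\in[0,2)\cup\{3\}$. Let $Y=\{x_1,\dots,x_n\}$ with $M/2\le n\le M$. We use complex ridge parameters satisfying
$$|\arg z|\le3\pi/4,\qquad|z|\ge z_0:=1/M.$$
For these, $|x+z|\ge c(x+|z|)$ for all $x\ge0$. Define
$$a=(K_Y+z)^{-1}\mathbf g_Y,\qquad\phi=\Theta a-g^\flat.$$
Then $\phi(x_j)=g_j^\sharp-za_j$.

For a further sample point $y$ with label $g_y$, let $e_Y(y)=g_y-(\Theta a)(y)$ be the prediction error. Suppose that $K$ is the kernel matrix of $Y\cup I$, where $I$ is a set of further points. Block inversion gives
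$$[(K+z)^{-1}\mathbf g]_I=[(K+z)^{-1}]_{II}\,\big(e_Y(y)\big)_{y\in I}.\tag{C.1}$$

### C.1 A deterministic gradient bound

Let $H=h(C_0\log M)^{1/d}$. Call $Y$ *good* if both of the following hold:

- every ball of radius $c_0H$ centered in $D$ contains a point of $Y$;
- every ball of radius $H$ contains at most $C\log M$ points of $Y$.

The small constant $c_0$ is fixed in the next proof. By Chernoff's bound and a union bound over a grid, we can then choose $C_0$ and $C$ so that $Y$ fails to be good with probability below any prescribed negative power of $M$.

**Lemma 2.** *There are numbers $G_j\ge|a_j|$ such that $|\nabla\phi|\le G_j$ a.e. on $B(x_j,h)$. If $Y$ is good, then*
$$\sum_jG_j^2\lessapprox|a|^2+h^{-1}\big(a^*K_Ya+\|g^\flat\|_s^2\big)+h^{-2}\sum_j|\phi(x_j)|^2.\tag{C.2}$$
*For every $Y$, we have $\sum_jG_j^2\le M^C(|a|^2+\|g^\flat\|_s^2)$.*

*Proof.* Write $\phi=\sum_ia_iR_{x_i}+\phi_0$, where $\phi_0=P_h\Theta a-g^\flat$. The function $\phi_0$ has frequencies at most $C/h$, and Lemma 1(b) gives $\|\phi_0\|_s^2\le C(a^*K_Ya+\|g^\flat\|_s^2)$. With $B_j=B(x_j,H)$, put
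$$\alpha_j=\sum_i|a_i|(1+|x_i-x_j|/h)^{-d-1},\qquad G_j=C\alpha_j+\sup_{B_j}|\nabla\phi_0|.$$
Lemma 1(a) gives the gradient bound. Bernstein's inequality and the embedding $H^s\subset L^\infty$ give the last assertion.

Now let $Y$ be good. Then $\sum_i(1+|x_i-y|/h)^{-d-1}\lessapprox1$ for every $y$. Schur's test gives $\sum_j\alpha_j^2\lessapprox|a|^2$, and hence
$$\sum_j|\phi_0(x_j)|^2\lessapprox\sum_j|\phi(x_j)|^2+h^2|a|^2.\tag{C.3}$$

By convexity, $D\cap B_j$ contains a ball of radius $cH$. If $c_0$ is small, Markov's inequality for polynomials shows that $\sup_{B_j}|P|\le C\max_{Y\cap B_j}|P|$ for all polynomials $P$ of degree at most $d$. Applying this to the Taylor polynomial of $\phi_0$, with $m=d+1$, gives
$$H\sup_{B_j}|\nabla\phi_0|\le C\max_{Y\cap B_j}|\phi_0|+CH^m\sup_{B_j}|\nabla^m\phi_0|.\tag{C.4}$$

Since $\phi_0$ is band-limited, it is reproduced by a Schwartz kernel at scale $h$. Thus
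$$\sup_{B_j}|\nabla^m\phi_0|^2\lessapprox h^{-d}\int|\nabla^m\phi_0(y)|^2(1+|y-x_j|/h)^{-d-1}dy.$$
The sum over $j$ is $\lessapprox h^{-d}\|\nabla^m\phi_0\|_0^2\le Ch^{1-2m}\|\phi_0\|_s^2$. Now square (C.4), sum over $j$, and use (C.3). ∎

If $|y-x_j|\le h$, then
$$e_Y(y)=g_y^\sharp-g_j^\sharp+za_j-\big(\phi(y)-\phi(x_j)\big).$$
Consequently,
$$\big|e_Y(y)-(g_y^\sharp-g_j^\sharp)\big|\le(|z|+|y-x_j|)\,G_j.\tag{C.5}$$

### C.2 The mean square of the gradient

Put $\mathcal E=Mh^{\beta-2}$ and $Z=1+|z|/h$.

**Lemma 3.** *For $3M/4\le n\le M$, we have $\mathbb E\sum_jG_j^2\lessapprox Z^2\mathcal E$.*

*Proof.* Samples that are not good contribute negligibly, by the last assertion of Lemma 2 and the bound $|a|\le CM|\mathbf g_Y|$.

First take $z=z_0$, and write $T_n=\mathbb E|a|^2$. Lemma 1(b) gives
$$a^TK_Ya\le\langle\mathbf g_Y,a\rangle\le|\mathbf g^\sharp||a|+C\|g^\flat\|_s(a^TK_Ya)^{1/2}.$$
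Therefore
$$a^TK_Ya\le2|\mathbf g^\sharp||a|+C\|g^\flat\|_s^2.\tag{C.6}$$
By (A.4), $\mathbb E|\mathbf g^\sharp|^2\le Ch^2\mathcal E$ and $\mathbb E\|g^\flat\|_s^2\lessapprox h\mathcal E$. So (C.2) yields
$$\mathbb E\,a^TK_Ya\lessapprox h(T_n+\mathcal E),\qquad\mathbb E\sum_jG_j^2\lessapprox T_n+\mathcal E.\tag{C.7}$$

Fix $\rho\le h$. We bound separately the coordinates with $\delta_i\le\rho$ and those with $\delta_i>\rho$.

Suppose that $\delta_n\le\rho$, and let $x_j$ be the nearest neighbor of $x_n$. Lemma 1(c) gives $[(K_Y+z_0)^{-1}]_{nn}\le C/(z_0+\delta_n)$. By (C.1) and (C.5),
$$|a_n|\le C\frac{|g_n^\sharp-g_j^\sharp|}{z_0+|x_n-x_j|}+CG_j',$$
where $G_j'$ refers to the first $n-1$ points and is independent of $x_n$.

Square this bound, sum over the possible $j$ with $|x_n-x_j|\le\rho$, and use exchangeability. The first term is handled by dyadic summation of (A.5), since $d+b\ge2$. The second is handled by (C.7) and $\mathbb P(|x_n-x_j|\le\rho\mid x_j)\le C\rho^d$. We obtain
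$$\mathbb E\sum_{\delta_i\le\rho}a_i^2\lessapprox\mathcal E+(\rho/h)^dT_{n-1}.$$

For the remaining coordinates, Lemma 1(c) and (C.6) give
$$\sum_{\delta_i>\rho}a_i^2\le\frac C\rho\,a^TK_Ya\le\frac14|a|^2+\frac C{\rho^2}|\mathbf g^\sharp|^2+\frac C\rho\|g^\flat\|_s^2.$$

Choose $\rho=h/\log^{C_1}M$, with $C_1$ so large that the coefficient of $T_{n-1}$, including its logarithmic factor, is at most $1/4$. Then
$$T_n\le\tfrac13T_{n-1}+\mathcal E\log^CM.$$
Iterate from $n=\lceil M/2\rceil$, where $T_n\le CM^3$. This proves $T_n\lessapprox\mathcal E$ for $n\ge3M/4$.

For general $z$, the spectral theorem bounds $|a|^2$ and $a^*K_Ya$ by constant multiples of their values at $z_0$. Substituting these bounds and $\phi(x_j)=g_j^\sharp-za_j$ into (C.2) finishes the proof. ∎

Combining Lemma 3 with (C.5) and (A.5) gives, for $\rho\le h$ and a further sample point $y$,
$$\mathbb E\big[|e_Y(y)|^2;\operatorname{dist}(y,Y)\le\rho\big]\lessapprox h^\beta\Big(\frac\rho h\Big)^d\Big[\Big(\frac\rho h\Big)^b+\frac{|z|^2}{h^2}\Big]Z^2.\tag{C.8}$$

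## D Derivation of the pair formula

We prove Theorem 2. Steps 1 and 2 also apply when $\beta=3$. In the window (6), we have $r\ge1/M$ and $\eta\le\log^{-p}M$. Put
$$\mathcal L=h^\beta\eta^{d+b},\qquad\varrho=r\log^2M,\qquad\ell=h\eta^{3/4}.$$
For large $p$ and $M$, we have $4\varrho\le\ell\le h/4$. If $\beta<2$, then $\mathcal L=Mr^{d+\beta}$.

Let $y=x_M$ and $Y=\{x_1,\dots,x_{M-1}\}$. By exchangeability, $\mathbb EL_M=\frac12\mathbb Eu_y^2$. We use the representation
$$u_y=\frac1{2\pi i}\int_\Gamma e^{z/r}[(K+z)^{-1}\mathbf g]_y\,dz.\tag{D.1}$$
The upward contour $\Gamma$ consists of the rays $\arg z=\pm3\pi/4$, $|z|\ge r$, joined by the arc $|z|=r$ through the positive axis.

On $\Gamma$, the variable $w=z/r$ satisfies $|w|\ge1$, $|e^w|\le Ce^{-|w|/2}$ and $Z\le2|w|$. By Minkowski's inequality, polynomial factors in $|w|$ are therefore harmless in mean-square estimates. Also, $\|(K+z)^{-1}\|\le C/|z|$.

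We distinguish three events:

- $\mathcal F$: no point of $Y$ lies within distance $\varrho$ of $y$;
- $\mathcal T$: at least two points of $Y$ lie within distance $2\ell$ of $y$;
- $\mathcal P$: neither of these occurs.

**Step 1: points without a close neighbor.** Split the spectrum of $K$ at $C_2r\log M$. Since $\|K\|\le CM$,
$$u^TKu\le C_2r\log M\,|u|^2+CM^{1-2C_2}|\mathbf g|^2.$$
Lemma 1(c) gives $\sum_{\delta_i>\varrho}u_i^2\le Cu^TKu/\varrho$. The quantity $\mathcal L$ is bounded below by a fixed power of $M$, so a large $C_2$ yields
$$\mathbb E[u_y^2;\mathcal F]\le\frac C{\log M}\mathbb Eu_y^2+o(\mathcal L).\tag{D.2}$$
On the complement, (C.1), (C.8) and (D.1) give
$$\mathbb E[u_y^2;\mathcal F^c]\lessapprox\mathcal L.\tag{D.3}$$

**Step 2: triples.** Suppose that $x_1$ and another point of $Y$ lie within $2\ell$ of $y$. Apply (C.1) with $I=\{x_1,y\}$ and $Y'=Y\setminus\{x_1\}$:
$$\big|[(K+z)^{-1}\mathbf g]_y\big|\le C|z|^{-1}\big(|e_{Y'}(x_1)|+|e_{Y'}(y)|\big).$$
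Both points of $I$ lie within $4\ell$ of $Y'$. For each of the two terms, integrate out the other point of $I$, which gains a factor $C\ell^d$. Then apply (C.8) with $\rho=4\ell$, and sum over the $M-1$ choices for the role of $x_1$. This gives
$$\mathbb E[u_y^2;\mathcal T]\lessapprox h^\beta(\ell/h)^{2d+b}=\eta^{d/2-b/4}\mathcal L\le\eta^{1/2}\mathcal L.\tag{D.4}$$

**Step 3: the resolvent at an isolated pair.** On $\mathcal P$, the point $y$ has a neighbor $x\in Y$ with $|x-y|\le\varrho$. All other points of $Y$ are at distance at least $\ell$ from $x$. Write $\lambda=\lambda(x,y)$ and $\Delta=[(K+z)^{-1}]_{yy}$.

Replacing the coordinate vector $\mathbf e_y$ by $\mathbf e_y-\mathbf e_x$ leaves the Schur complement unchanged. Hence
$$\Delta^{-1}=2(z+\lambda)-q^T(K_Y+z)^{-1}q,\qquad q_i=\Theta(x_i,y)-\Theta(x_i,x)-z\mathbf 1_{x_i=x}.$$
Let $\psi_\ell$ be a bump at scale $\ell$, equal to 1 on $B(x,\ell/2)$ and supported in $B(x,\ell)$. The function
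$$\Phi=(1-\psi_\ell)\big(\Theta(\cdot,y)-\Theta(\cdot,x)\big)+q_x\psi_\ell$$
interpolates $q$ on $Y$, and $|q_x|\le C(\varrho+|z|)$.

By (A.3), on an annulus of radius $R\ge\ell/2$ about $x$, the $k$-th derivatives of the first term are $O(\varrho R^{-k})$. Its piece on that annulus therefore has $H^s$ norm $O(\varrho R^{-1/2})$. Summing over dyadic $R$ gives $\|\Phi\|_s^2\le C(\varrho+|z|)^2/\ell$. By the spectral theorem and Lemma 1(b),
$$|q^T(K_Y+z)^{-1}q|\le Cq^*K_Y^{-1}q\lessapprox|z|^2/\ell=|z||w|\eta^{1/4}.$$
Both $|\Delta|$ and $|z+\lambda|^{-1}$ are at most $C/|z|$, so
$$\Big|\Delta-\frac1{2(z+\lambda)}\Big|\lessapprox\frac{|w|\eta^{1/4}}{|z|}.\tag{D.5}$$

**Step 4: the prediction error at an isolated pair.** Now let $\beta<2$. By (C.1), the resolvent entry in (D.1) equals $\Delta\,e_Y(y)$. By (C.8),
$$\mathbb E[|e_Y(y)|^2;\mathcal P]\lessapprox|w|^4\mathcal L.$$
By (C.5), Lemma 3 and (A.6),
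$$\mathbb E\big[|e_Y(y)-(g_y-g_x)|^2;\mathcal P\big]\lessapprox|w|^4h^\beta\eta^{d+2}=|w|^4\eta^{2-\beta}\mathcal L.$$
Use these bounds and (D.5) to replace $\Delta\,e_Y(y)$ by $(g_y-g_x)/(2(z+\lambda))$ in (D.1). The resulting integral is a residue. With
$$\tilde u_y=\tfrac12(g_y-g_x)e^{-\lambda/r}\mathbf 1_{\mathcal P},$$
we obtain
$$\mathbb E[(u_y-\tilde u_y)^2;\mathcal P]\lessapprox(\eta^{1/2}+\eta^{2-\beta})\mathcal L.\tag{D.6}$$
Choose $p$ so large that the bounds (D.4) and (D.6), including their logarithmic factors, are $o(\mathcal L)$.

**Step 5: summation.** Put
$$U_i=\frac14\sum_{j\ne i}(g_i-g_j)^2e^{-2\lambda(x_i,x_j)/r},$$
so that $L_M^{\rm pair}=\frac1{2M}\sum_iU_i$. Condition (4) implies $\mathbb E\|g(\cdot+v)-g\|_0^2\le C|v|^\beta$. Hence $\mathbb EU_y\le C\mathcal L$, also in the presence of noise.

The difference $U_y-\tilde u_y^2$ is nonnegative and consists of two kinds of terms:

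- Pairs farther apart than $\varrho$ carry a factor $e^{-c\log^2M}$.
- The other pairs require a third point within $2\ell$ of $y$, which has conditional probability $O(\eta^{3d/4})$.

Thus $\mathbb E(U_y-\tilde u_y^2)=o(\mathcal L)$.

Combining (D.2), (D.4) and (D.6) gives
$$\mathbb E(u_y-\tilde u_y)^2\le\frac C{\log M}\mathbb Eu_y^2+o(\mathcal L).$$
Since $\mathbb E\tilde u_y^2\le C\mathcal L$, we conclude first that $\mathbb Eu_y^2\le C\mathcal L$, and then that $\mathbb E(u_y-\tilde u_y)^2=o(\mathcal L)$. Cauchy–Schwarz gives $\mathbb E|u_y^2-U_y|=o(\mathcal L)$. Exchangeability proves Theorem 2. ∎

## E Calculation of the coefficients

**Proof of Theorem 3.** By Theorem 2, it suffices to study $L_M^{\rm pair}$. Its square root is a seminorm in $\mathbf g$. By the bound on $\mathbb EU_y$ in Step 5, a component of higher regularity has expected pair loss $o(Mr^{d+\beta})$. Such a component can therefore be dropped.

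Let $W_{ij}=(g_i-g_j)^2e^{-2\lambda(x_i,x_j)/r}$, so that $\mathbb EL_M^{\rm pair}=\frac{M-1}8\mathbb EW_{12}$. Substitute $x_2=x+rv$, with $x=x_1$. The exponential converges to $e^{-2|\theta_x(v)|}$ and is dominated by $e^{-c|v|}$.

In Scenario 1, the points $x$ and $x+rv$ straddle $\partial\Omega$ when $x$ lies in a layer of thickness $r|v\cdot\mathbf n|+o(r)$. Pairs on the same side contribute $O(r^{d+2})$. Dominated convergence gives
$$\mathbb EW_{12}\sim r^{d+1}\int_{\partial\Omega}g_0^2\mu^2\int_{\mathbb R^d}|v\cdot\mathbf n|\,e^{-2|\theta_x(v)|}dv\,dS.$$
In Scenarios 2 and 3, it gives
$$\mathbb EW_{12}\sim2r^{d+\beta}\int_D\mu^2\int_{\mathbb R^d}|\zeta_x(v)|\,e^{-2|\theta_x(v)|}dv\,dx.$$
Radial integration yields (7) and (8).

For concentration, we use
$$\operatorname{Var}\sum_{i<j}W_{ij}\le CM^2\mathbb EW_{12}^2+CM^3\mathbb EW_{12}W_{13}+M^4|\operatorname{Cov}(W_{12},W_{34})|.$$
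In Scenario 1, the three moments on the right are $O(r^{d+1})$, $O(r^{2d+1})$ and $0$. The variance is negligible relative to the squared mean when $M^2r^{d+1}\to\infty$.

In Scenarios 2 and 3, the first two moments are $O(r^{d+2\beta})$ and $O(r^{2d+2\beta})$. The third vanishes for noise. For a Gaussian process, Isserlis' formula expresses it through the squared covariance of two increments. Pairs within distance $\epsilon$ of each other contribute $O(\epsilon^dr^{2d+2\beta})$, by Cauchy–Schwarz. The other pairs contribute $O_\epsilon(r^{2d+4})$, by smoothness off the diagonal. The third moment is therefore $o(r^{2d+2\beta})$, and concentration holds when $M^2r^d\to\infty$. ∎

**Proof of Corollary 1.** Apply Theorem 2 to pure noise with $\sigma=1$, and take conditional expectations given the points. For every fixed $\tau>0$, this gives
$$\mathbb E\Big|\operatorname{tr}e^{-\tau K/r}-\sum_{i<j}e^{-\tau\lambda(x_i,x_j)/r}\Big|=o(M^2r^d).$$
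Take $r=(n/M^2)^{1/d}$. For $p'=d(p+1)$, the corresponding times lie in (6) for large $M$. The mean and variance calculations above show that
$$n^{-1}\operatorname{tr}e^{-\tau K/r}\to d!\,V\tau^{-d}\quad\text{in probability}.$$
Apply the continuity theorem for Laplace transforms along almost surely convergent subsequences. The number of eigenvalues of $K$ below $Sr$, divided by $n$, then converges in probability to $VS^d$. Inverting this relation proves the claim. ∎

**Proof of Corollary 2.** Put $r_0=M^{-2/(d+1)}$, and assign to each oppositely labeled pair the value $S_{ij}=\lambda(x_i,x_j)/r_0$. Theorem 2 gives
$$ML_M=\frac14\sum e^{-2\tau S_{ij}}+o_{\mathbb P}(1).$$
The layer calculation above shows that the expected number of values in $(0,S]$ tends to $4C_*S^{d+1}/(d+1)!$.

The rest is the usual Poisson argument for short distances (Silverman and Brown, 1978). The expected number of connected configurations of such pairs on $k\ge3$ points is $O((Mr_0^d)^{k-2})$, which tends to zero. Only disjoint pairs therefore contribute to the limiting factorial moments, and these are the moments of the stated Poisson process. Finally, the terms with $S_{ij}>S$ have total expectation $O(e^{-\tau S})$, uniformly in $M$. ∎

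## F Targets generated by a network

**Proof of Theorem 4.** Here $\beta=3$, $b=2$ and $\mathcal L=Mhr^{d+2}$. The upper bound follows from (D.2) and (D.3).

For the lower bound, consider sample points $x,y$ with $r/2\le|x-y|\le r$ and no other sample point in $B(x,2h)$. Given $x$ and $y$, the last condition has probability at least $c$. The expected number of such pairs is therefore at least $cM^2r^d$, and distinct unordered pairs are disjoint.

Let $F=e^{-K/r}$ and $\mathbf e=(\mathbf e_y-\mathbf e_x)/\sqrt2$. Positivity of $F$ and Jensen's inequality give
$$F_{xx}+F_{yy}\ge\mathbf e^TF\mathbf e\ge e^{-\lambda(x,y)/r}\ge c.$$

Multiply the linear function $(\cdot-x)\cdot(y-x)/|y-x|$ by a bump at scale $h$, equal to 1 on $B(x,h/2)$ and supported in $B(x,h)$. The resulting function $\Phi$ equals $|x-y|$ at $y$ and vanishes at every other sample point. By scaling, $\|\Phi\|_{s+1}^2\le C/h$.

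Let $\nu$ be the measure given by row $y$ of $F$, so that $u_y=\langle\nu,g\rangle$. Proposition 1(ii) gives
$$\mathbb E[u_y^2\mid x_1,\dots,x_M]\ge c\|\nu\|_{-s-1}^2\ge c\,\frac{|\langle\nu,\Phi\rangle|^2}{\|\Phi\|_{s+1}^2}\ge c\,hr^2F_{yy}^2.$$
The same bound holds with $x$ and $y$ exchanged. Each pair thus contributes at least $chr^2$ to the conditional expectation of $|u|^2$. Summing over the pairs gives $\mathbb EL_M\ge cMhr^{d+2}$. ∎
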